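\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{On the Value of Waiting in\\Timely Channel Coding with Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates are sent over a memoryless channel using hybrid ARQ, with the aim of minimizing the long term average {\it age-of-information} (AoI). For one fixed code with two decoding attempts, it is known exactly when the transmitter should idly {\it wait} between updates. This question is studied here for any finite family of codes, any number of attempts, and all causal policies, which may switch codes and may drop an update after any failed attempt. Let $n$ and $q$ be the length and success probability of the shortest first transmission, and let $\mu$ be the least mean time needed to deliver an update. It is shown that waiting can lower the optimal AoI only if $q<n/(2\mu)<q^\circ\approx0.2987$, where $q^\circ$ is defined through the Gaussian tail. This region cannot be reduced: each of its points is attained by some lengths and success probabilities for which waiting is necessary. In particular, a {\it zero-wait} policy is optimal whenever $q\geq0.3$, whatever the incremental redundancy lengths. It is also shown that waiting always saves less than $0.78\%$ of the best zero-wait AoI. Finally, if a single code, possibly truncated, must be chosen for all updates, the worst-case saving is characterized through a differential equation and shown to lie between $1.2\%$ and $2.3\%$.
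\end{abstract}

\section{Introduction}

The {\it age-of-information} (AoI) at a receiver is the time since the newest update it holds was generated \cite{kaul}. A well-known feature of this metric is that a transmitter facing random delays may do better by staying idle after a quick delivery than by sampling again at once \cite{lazy,sun}. Hybrid ARQ (HARQ) is a natural source of such delays, since an update may need several rounds of incremental redundancy (IR) before it is decoded.

One group of related works treats every update in the same way. Our starting point is the work of Arafa, Banawan, Seddik and Poor \cite{abs}. They formulate a general problem in which code lengths and waiting times vary from one update to the next. They then derive the optimal stationary waiting policy for a fixed code with two attempts: a codeword of $n$ bits, decoded with probability $q_1$, followed by $m$ IR bits. Their main theorem gives the optimal AoI in closed form, and shows that zero-wait is optimal if and only if $n\geq m\sqrt{1-q_1}$. Reference \cite{ayp} obtains the corresponding criterion for continuous service times with a constant cutoff, and finds the waiting threshold by bisection. Reference \cite{aw} designs multi-round HARQ without dropping, and adds a waiting threshold afterwards. For peak AoI, constant cutoffs are shown to be optimal in \cite{champati}.

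A second group lets the decision to drop an update depend on the AoI. References \cite{ceran,bu} work in slotted time. In \cite{bu}, an update can be replaced in every slot and idling also takes whole slots, and zero-wait is shown to be always optimal. The recent works \cite{liu1,liu2} consider continuous service times, preemption at any instant, and action costs. They derive optimality equations over all causal policies, which are solved explicitly for exponential service and numerically otherwise. These results do not say when waiting is needed, or how much it is worth, if an update can be dropped only at unevenly spaced decoding attempts.

In this paper, we address both questions for the general problem of \cite{abs}, over an arbitrary finite family of codes. We remove the two restrictions of \cite[Theorem~1]{abs}: the number of attempts is arbitrary, and all decisions may depend on the whole history. We show that the length condition of \cite{abs} then gives way to a {\it universal} one. Zero-wait is optimal whenever the shortest first transmission succeeds with probability at least $q^\circ\approx0.2987$, and no smaller constant has this property. For a single two-attempt code whose IR may be skipped, the sharp constant is about $0.2696$. We also bound the saving due to waiting. For a prescribed code it can approach $100\%$, but in the general problem it is below $0.78\%$. If one code is used throughout, but its number of attempts is optimized, we identify the worst-case saving and show that it is below $2.3\%$.

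We use the threshold structure of \cite{sun,abs,ayp}, an optimality equation similar to those of \cite{liu1,liu2}, and concavity of the value function in the AoI, which appears in \cite{bu} for slotted time. The new step is that a tangent to this function, at any age where waiting pays, constrains every truncation of every code. Together, these constraints form a differential inequality whose extremal solution is Gaussian.

\section{System Model and Problem Formulation}

Updates are generated at will, and each decoding attempt is followed by immediate, error-free ACK/NACK feedback. A {\it code} $c$ has $K$ attempts, which take place $0<N_1<\dots<N_K$ time units after the update is generated. If the earlier attempts fail, the $j$th succeeds with probability $q_j\in(0,1]$, where $q_j<1$ for $j<K$. No ordering of the $q_j$'s is assumed. The update is dropped if all attempts fail. The code of \cite{abs} has $K=2$, $N_1=n$ and $N_2=n+m$.

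Let $S\in\{N_1,\dots,N_K,\infty\}$ be the decoding time, and let $Z\triangleq\min\{S,N_K\}$ be the time for which the update occupies the channel. We write $F_j\triangleq\Prob(S\leq N_j)$ and
\begin{align}
p_c\triangleq F_K,\qquad A_c\triangleq\E[Z],\qquad B_c\triangleq\tfrac12\E[Z^2],\qquad \mu_c\triangleq A_c/p_c.
\end{align}
Thus $\mu_c$ is the mean time to a delivery when $c$ is used repeatedly. With $G(t)\triangleq\Prob(Z>t)$, we also write
\begin{align}\label{eq_AB}
A(t)\triangleq\int_0^tG(u)\,du,\qquad B(t)\triangleq\int_0^tuG(u)\,du.
\end{align}
The $j$th {\it truncation} of $c$ is the code formed by its first $j$ attempts. Its parameters $(p,A,B)$ are $F_j$, $A_j\triangleq A(N_j)$ and $B_j\triangleq B(N_j)$. Since $B(t)/A(t)$ is a weighted average of $u\in[0,t]$, it is nondecreasing in $t$, and strictly increasing while $G>0$.

The transmitter has a finite family $\C$ of codes that contains all truncations of its members. Let $n$ be the smallest $N_1$ in $\C$, let $q$ be the largest $q_1$ among codes with $N_1=n$, and let
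\begin{align}
\mu\triangleq\min_{c\in\C}\mu_c\ \geq n.
\end{align}
Before each update, a policy chooses a real waiting time $w\geq0$ and a code $c\in\C$, using the entire history and possibly randomization. Given the code, the decoding time is independent of the past. Only NACKs are observed while an update is in progress, so dropping it after a NACK amounts to choosing a truncation in advance. If the AoI is $a$ when the choice is made, the update is generated at AoI $z=a+w$. The AoI at the next choice is $a'=S$ if $S<\infty$, and $a'=z+N_K$ otherwise. Hence
\begin{align}\label{eq_next}
\E[a']=z+A_c-zp_c.
\end{align}

An {\it epoch} is the interval between two deliveries. The $k$th epoch starts at AoI $Y_{k-1}$, has length $L_k$, and contributes the area $Q_k=Y_{k-1}L_k+L_k^2/2$. We take $Y_0=n$, so the AoI is never below $n$, and each $Y_k$ lies in the finite set $\mathcal{Y}$ of attempt times of codes in $\C$. Let $\Pi$ be the set of policies with $\E[L_k^2]<\infty$ for all $k$. As in \cite{abs}, the problem is
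\begin{align}\label{opt_main}
\rho^*\triangleq\inf_{\pi\in\Pi}\ \limsup_{l\to\infty}\frac{\sum_{k=1}^l\E[Q_k]}{\sum_{k=1}^l\E[L_k]}.
\end{align}
We denote by $\rho_0$ the same infimum over {\it zero-wait} policies, which always choose $w=0$ but may still adapt the code. Waiting is {\it necessary} if $\rho^*<\rho_0$.

\section{Fixed-Code Policies}

We begin with a standard verification argument that is used throughout. For $\lambda\in\mathbb{R}$ and a Lipschitz function $v$ on $[n,\infty)$, define, with $z=a+w$,
\begin{align}\label{eq_R}
R(a,w,c)\triangleq\int_a^z(t-\lambda)\,dt+(z-\lambda)A_c+B_c+\E[v(a')]-v(a).
\end{align}

\begin{lemma}\label{thm_verify}
If $R\geq0$ for all triples $(a,w,c)$ that a policy in $\Pi$ can use, its average AoI is at least $\lambda$. If $R=0$ for all of them, its average AoI equals $\lambda$.
\end{lemma}

\begin{Proof}
The first three terms of (\ref{eq_R}) give the expected integral of the AoI minus $\lambda$ until the next choice. Sum (\ref{eq_R}) over the updates of epoch $k$, stopping after at most $i$ of them, and take expectations. The terms in $v$ telescope. The integral and the final value of $v$ are bounded in magnitude by a constant times $1+L_k^2$. Letting $i\to\infty$, dominated convergence gives
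\begin{align*}
\E[Q_k]-\lambda\E[L_k]+\E[v(Y_k)]-\E[v(Y_{k-1})]\geq0,
\end{align*}
with equality if $R=0$. Now sum over $k\leq l$, and note that $v$ is bounded on $\mathcal{Y}$ and $L_k\geq n$.
\end{Proof}

For a positive random variable $Z$ with $\E[Z^2]<\infty$, let $\theta(Z)$ be the positive root of
\begin{align}\label{eq_theta}
\theta^2=\E\left[\left([Z-\theta]^+\right)^2\right],
\end{align}
where $[\cdot]^+\triangleq\max(\cdot,0)$. The root is unique because the left side increases and the right side does not. Expanding $\E[(Z-\theta)^2]$ shows that (\ref{eq_theta}) is equivalent to
\begin{align}\label{eq_gain}
\tfrac12\E[Z^2]-\theta\,\E[Z]=\tfrac12\E\left[\left([\theta-Z]^+\right)^2\right].
\end{align}
The next lemma extends the closed form of \cite[Theorem~1]{abs} to $K$ attempts. It serves as a tool: its threshold structure and zero-wait condition are those of \cite{sun} and \cite[Lemma~3]{ayp}.

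\begin{lemma}\label{thm_fixed}
Fix a code $c$ and let $\theta=\theta(Z)$. Among all policies in $\Pi$ that use only $c$, the rule $w=[\theta-a]^+$ is optimal. This rule and the zero-wait rule have average AoI
\begin{align}
\lambda_c=\mu_c+\theta\qquad\text{and}\qquad\lambda_c^0=\mu_c+B_c/A_c,
\end{align}
respectively, and $\lambda_c<\lambda_c^0$ if and only if $B_c/A_c>N_1$. Moreover, $\theta\leq N_K/2$, and
\begin{align}\label{eq_closed}
\theta=\frac{M_2}{M_1+\sqrt{M_1^2+F_jM_2}},\qquad M_r\triangleq\E\left[Z^r\mathbf{1}\{Z>N_j\}\right],
\end{align}
where $j$ is the number of indices $i\geq1$ with $N_i^2<\E[([Z-N_i]^+)^2]$, and $N_0=F_0=0$.
\end{lemma}

\begin{Proof}
By (\ref{eq_theta}), $0<\theta\leq[N_K-\theta]^+$, so $\theta\leq N_K/2$. In particular, $[\theta-a']^+=[\theta-Z]^+$. Take $\lambda=\mu_c+\theta$ and $v(a)=\mu_ca-\frac12([\theta-a]^+)^2$. By (\ref{eq_next}) and (\ref{eq_gain}), we have $(z-\lambda)A_c+B_c+\E[v(a')]=\mu_cz$. Hence
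\begin{align*}
R(a,w,c)=\tfrac12(z-\theta)^2-\tfrac12\left([a-\theta]^+\right)^2\geq0,
\end{align*}
with equality at $z=\max\{a,\theta\}$. Next, $\lambda=\mu_c+B_c/A_c$ and $v(a)=\mu_ca$ give $R(a,0,c)=0$. Lemma~\ref{thm_verify} now yields optimality and both AoI values. By (\ref{eq_gain}), $\lambda_c<\lambda_c^0$ if and only if $\theta>N_1$. By (\ref{eq_theta}), this means $N_1^2<\E[(Z-N_1)^2]$, i.e., $B_c>N_1A_c$. Finally, $N_j<\theta\leq N_{j+1}$, so (\ref{eq_theta}) reads $F_j\theta^2+2M_1\theta-M_2=0$.
\end{Proof}

For $K=2$ and $s=\sqrt{1-q_1}$, the condition $B_c/A_c>n$ becomes $n<ms$. In that case $\theta=(n+m)s/(1+s)$, which recovers \cite[Theorem~1]{abs}.

\section{Optimal Waiting Policies: A Sharp Zero-Wait Criterion}

We now turn to problem (\ref{opt_main}). Our approach is to describe the best zero-wait policy first, and then ask whether idling can improve it. The proof of the following lemma is in Appendix~\ref{apndx_bellman}.

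\begin{lemma}\label{thm_bellman}
There is a concave Lipschitz function $h$ on $[0,\infty)$, whose right derivative $T$ satisfies $T\geq\mu$, such that
\begin{align}\label{eq_bellman}
h(z)=\min_{c\in\C}\left\{(z-\rho_0)A_c+B_c+\E[h(a')]\right\},\qquad z\geq0,
\end{align}
where the update is generated at AoI $z$. A zero-wait policy that always picks a minimizing code attains $\rho_0$.
\end{lemma}

Idling at AoI $z$ incurs cost at rate $z-\rho_0$ and raises $h$ at rate $T(z)$. Its marginal benefit is therefore
\begin{align}
d(z)\triangleq\rho_0-z-T(z).
\end{align}
Every code in the family limits this benefit, whether or not the optimal policy uses it.

\begin{lemma}\label{thm_tangent}
For all $z\geq n$ and all $c\in\C$,
\begin{align}\label{eq_tangent}
d(z)A_c+zT(z)\,p_c\leq B_c.
\end{align}
\end{lemma}

\begin{Proof}
Concavity gives $h(a')\leq h(z)+T(z)(a'-z)$. Substituting in (\ref{eq_bellman}) and using (\ref{eq_next}), we get $0\leq(z-\rho_0)A_c+B_c+T(z)(A_c-zp_c)$.
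\end{Proof}

Thus, if $d(z)>0$ somewhere, no code can succeed early with high probability. To turn this into a lower bound on $\mu$, define
\begin{align}
\psi(x)\triangleq x+\left(1-\frac{x^2}{2}\right)M(x),\qquad M(x)\triangleq e^{x^2/2}\int_x^\infty e^{-t^2/2}\,dt,\qquad 0\leq x\leq1.
\end{align}
Since $M'(x)=xM(x)-1<0$, we have $\psi'(x)=\frac{x^2}{2}(1-xM(x))\geq0$. Also, $\psi(0)=\sqrt{\pi/2}$. Hence $x\psi(x)$ increases strictly from $0$ to $\psi(1)>1$. We define $x^\circ$ and $q^\circ$ by
\begin{align}
x^\circ\psi(x^\circ)=1,\qquad q^\circ\triangleq(x^\circ)^2/2.
\end{align}
Numerically, $x^\circ\approx0.7729$ and $q^\circ\approx0.2987$.

\begin{lemma}\label{thm_gauss}
Let $\sigma>0$ satisfy $\sigma^2p_c\leq B_c$ for all $c\in\C$. Then $\mu>\sigma\psi(x)$ for every $x\in[0,1]$ with $\sigma x\leq n$.
\end{lemma}

\begin{Proof}
Rescale time so that $\sigma=1$, and define
\begin{align}\label{eq_b}
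b_x(t)\triangleq\begin{cases}t^2/2,&0\leq t\leq x,\\ 1-\left(1-x^2/2\right)e^{(x^2-t^2)/2},&t\geq x.\end{cases}
\end{align}
Fix $c\in\C$. For $t\in[N_j,N_{j+1})$ with $1\leq j<K$, the hypothesis applied to the $j$th truncation gives $G(t)=1-F_j\geq1-B_j\geq1-B(t)$. For $t<N_1$ we have $G(t)=1$. Therefore $B'(t)\geq t(1-B(t))$ almost everywhere on $[0,N_K]$, so $e^{t^2/2}(1-B(t))$ is nonincreasing there. Since $x\leq N_1$, we have $B=b_x$ on $[0,x]$, and it follows that $B\geq b_x$ on $[0,N_K]$.

For $t\geq N_K$ we have $B(t)=B_c\geq p_c>p_cb_x(t)$. Thus $B\geq p_cb_x$ everywhere, strictly beyond $N_K$. By Fubini's theorem,
\begin{align*}
A_c=\int_0^\infty\frac{B(t)}{t^2}\,dt>p_c\int_0^\infty\frac{b_x(t)}{t^2}\,dt=p_c\int_0^\infty\frac{b_x'(t)}{t}\,dt=p_c\,\psi(x).
\end{align*}
Dividing by $p_c$ and minimizing over $c$ proves the claim.
\end{Proof}

We can now state the main result. Its proof is in Appendix~\ref{apndx_main}.

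\begin{theorem}\label{thm_main}
Consider problem (\ref{opt_main}) for finite families of codes that are closed under truncation.
\begin{enumerate}
\item[(a)] Waiting is necessary only if
\begin{align}\label{eq_window}
q<\frac{n}{2\mu}<q^\circ.
\end{align}
If (\ref{eq_window}) fails, the zero-wait policy of Lemma~\ref{thm_bellman} is optimal over all of $\Pi$.
\item[(b)] For any numbers $0<q<\eta<q^\circ$, there is a code with integer lengths and $q_1=q$ such that, for the family of its truncations, $n/(2\mu)=\eta$ and waiting is necessary.
\item[(c)] For every family,
\begin{align}
\rho^*\geq\left(1-\frac{1}{8\pi(\pi+2)}\right)\rho_0>0.9922\,\rho_0.
\end{align}
\end{enumerate}
\end{theorem}

By part (a), each of the conditions $q\geq0.3$, $\mu\leq1.67n$ and $2q\mu\geq n$ suffices on its own for zero-wait to be optimal. The first requires no knowledge of the IR lengths or of the later success probabilities. Part (b) shows that no criterion based only on $q$ and $n/\mu$ can improve on (\ref{eq_window}). It does not say that waiting is necessary for {\it every} family satisfying (\ref{eq_window}). We do not claim that the constant in part (c) is sharp.

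The codes in part (b) are specified by their lengths and success probabilities, and are not tied to a particular channel. They may have many attempts, and their $q_j$'s need not increase. For the two-attempt codes of \cite{abs}, the sharp constant is slightly smaller. The proof is in Appendix~\ref{apndx_two}.

\begin{corollary}\label{thm_two}
Let $\C$ consist of a two-attempt code $(n,m,q_1,q_2)$ and its first truncation. Waiting is necessary only if $n<m\sqrt{1-q_1}$ and
\begin{align}\label{eq_two}
2q_1\left(1+\sqrt{1-q_1}\right)<1,
\end{align}
i.e., $q_1$ is below a constant approximately equal to $0.2696$. For every $q_1>0$ satisfying (\ref{eq_two}), waiting is necessary for $q_2=1$ and some integers $n,m$.
\end{corollary}

\section{Choosing a Fixed Code, and Examples}

The zero-wait policy of Theorem~\ref{thm_main} may change the code with the AoI. Suppose instead that one code is chosen offline, as in \cite[Section~V]{abs}. We then have to compare $\min_c\lambda_c$ with $\min_c\lambda_c^0$.

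The worst case turns out to be a decoding time for which all truncations are equally good under zero-wait. For $\nu\in(0,\frac12]$, let $Z_\nu$ be the random variable whose survival function $G$ equals $1$ on $[0,\nu)$ and satisfies
\begin{align}\label{eq_equalizer}
\frac{A(t)}{1-G(t)}+\frac{B(t)}{A(t)}=1,\qquad t\geq\nu.
\end{align}
By (\ref{eq_AB}), this is a differential equation for $(A,B)$. Define
\begin{align}
\delta_\nu\triangleq1-\E[Z_\nu]-\theta(Z_\nu),\qquad\delta^*\triangleq\sup_{0<\nu\leq1/2}\delta_\nu.
\end{align}
Appendix~\ref{apndx_static} shows that these are well defined, and proves the following.

\begin{theorem}\label{thm_static}
For every finite family $\C$ that is closed under truncation,
\begin{align}
\min_{c\in\C}\lambda_c\geq(1-\delta^*)\min_{c\in\C}\lambda_c^0.
\end{align}
No smaller constant can replace $\delta^*$, and $0.012<\delta^*<0.023$.
\end{theorem}

We close with three examples. The first shows that truncation is essential. Let $n=1$, $m=k^2$, $q_1=1-k^{-2}$ and $q_2=1$, for an integer $k\geq2$. Lemma~\ref{thm_fixed} gives $\lambda_c^0=2+(k^2+3)/4$ and $\lambda_c=2+(k^2+1)/(k+1)$. If this code is prescribed, waiting therefore improves the AoI by an unbounded factor as $k$ grows. Yet $q_1\geq3/4$, so waiting gains nothing once the IR may be skipped.

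Next, consider a binary symmetric channel with crossover probability $\epsilon$. Suppose that the shortest code in use corrects $\lceil n\epsilon\rceil$ errors. The number of errors has a median no larger than $\lceil n\epsilon\rceil$ \cite{kaas}, so $q\geq1/2$. Zero-wait is then optimal in (\ref{opt_main}), however the IR rounds and the other codes are designed.

Finally, let $n=2$, $m=3$, $q_1=0.1$ and $q_2=1$, so that $A_c=\mu_c=4.7$ and $B_c=11.45$. Lemma~\ref{thm_cert} in Appendix~\ref{apndx_main} applies, since the two sides of (\ref{eq_cert}) are $1.06$ and about $0.872$. Hence $\rho_0=\lambda_c^0\approx7.1362$, while $\rho^*\leq\lambda_c\approx7.1342$. Here waiting beats every adaptive zero-wait policy.

\section{Conclusion}

The role of idle waiting in timely HARQ has been studied for finite families of codes with any number of decoding attempts, when updates can be dropped after any failed attempt. Over all causal policies, the set of pairs $(q,n/\mu)$ for which waiting can be necessary has been determined exactly. It contains no pair with $q\geq0.3$. The saving due to waiting has been bounded by $0.78\%$ in that setting, and by a sharp constant below $2.3\%$ for an optimized fixed code. The exact worst-case saving over all causal policies remains open.

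\appendix

\subsection{Proof of Lemma~\ref{thm_bellman}}\label{apndx_bellman}

A {\it plan} is a sequence $(c_1,c_2,\dots)$ in $\C$, used without waiting until the first delivery. Let $X$ be its duration and $Y\in\mathcal{Y}$ the AoI at that delivery. Let $\bar N=\max\mathcal{Y}$ and $\bar\mu=\bar N/\min_cp_c$. The number of updates is dominated by a geometric random variable, so $\E[X]\leq\bar\mu$ and $\E[X^2]$ is bounded uniformly over plans. If $r_i$ is the probability that the $i$th update is sent, then, as in the restart bound of \cite{luby},
\begin{align*}
\E[X]=\sum_ir_iA_{c_i}\geq\mu\sum_ir_ip_{c_i}=\mu.
\end{align*}

For $u\in\mathbb{R}^{\mathcal{Y}}$ and $\lambda\in\mathbb{R}$, let
\begin{align}\label{eq_plan}
h_{u,\lambda}(z)\triangleq\inf_{\text{plans}}\ \E\left[(z-\lambda)X+\tfrac12X^2+u(Y)\right].
\end{align}
This is finite and concave in $z$, with slopes in $[\mu,\bar\mu]$. It is decreasing in $\lambda$, with slopes in $[-\bar\mu,-\mu]$, and it is $1$-Lipschitz in $u$ for the maximum norm. Hence there is a unique $\lambda(u)$ with $h_{u,\lambda(u)}(0)=0$, and $\lambda(u)$ is continuous in $u$. The map that sends $u$ to the restriction of $h_{u,\lambda(u)}$ to $\mathcal{Y}$ is thus continuous, and takes values in the cube $[0,\bar\mu\bar N]^{\mathcal{Y}}$. By Brouwer's theorem it has a fixed point $u$.

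Put $\lambda=\lambda(u)$ and $h=h_{u,\lambda}$, so that $h=u$ on $\mathcal{Y}$. Split a plan in (\ref{eq_plan}) into its first code $c$ and the rest. The rest is an arbitrary plan, started at AoI $z+N_K$ if $c$ fails. Minimizing over it, and then over $c$, gives (\ref{eq_bellman}) with $\lambda$ in place of $\rho_0$. With $v=h$, this says that $R(a,0,c)\geq0$, with equality for a minimizing code. By Lemma~\ref{thm_verify}, $\lambda=\rho_0$ and the minimizing policy attains it.

\subsection{Proof of Theorem~\ref{thm_main}}\label{apndx_main}

We first derive a lower bound on $\rho^*$ that serves for both (a) and (c). Let $D(a)\triangleq\int_a^\infty[d(t)]^+dt$ for $a\geq n$. This is finite because $d(t)<0$ for $t\geq\rho_0$. Take $v=h-D$ and $\lambda=\rho_0-\delta$, with $\delta\geq0$. By (\ref{eq_bellman}) and $h(z)-h(a)=\int_a^zT(t)\,dt$,
\begin{align*}
R(a,w,c)&\geq-\int_a^zd(t)\,dt+D(a)+\delta A_c-\E[D(a')]\\
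&\geq D(z)+\delta A_c-\E[D(a')].
\end{align*}
On failure, $a'>z$ and so $D(a')\leq D(z)$. As $D\geq0$, it follows that
\begin{align*}
\E[D(a')]\leq D(z)+\E\left[D(S)\mathbf{1}\{S<\infty\}\right]=D(z)+\int_n^\infty[d(t)]^+\,\Prob(S\leq t)\,dt.
\end{align*}
Choosing $\delta$ so that $R\geq0$ for all codes, Lemma~\ref{thm_verify} gives
\begin{align}\label{eq_loss}
\rho_0-\rho^*\leq\max_{c\in\C}\ \frac{1}{A_c}\int_n^\infty[d(t)]^+\,\Prob(S\leq t)\,dt.
\end{align}

{\it Part (a).} Suppose that $\rho^*<\rho_0$. By (\ref{eq_loss}), $d(z)>0$ for some $z\geq n$. Since $zT(z)\geq n\mu$, Lemma~\ref{thm_tangent} gives
\begin{align*}
n\mu\,p_c<B_c,\qquad\forall c\in\C.
\end{align*}
For the one-attempt code with length $n$ and success probability $q$, this reads $n\mu q<n^2/2$, which is the left inequality in (\ref{eq_window}). Now apply Lemma~\ref{thm_gauss} with $\sigma=\sqrt{n\mu}$ and $x=\sqrt{n/\mu}\leq1$. Since $\mu=\sigma/x$, we get $x\psi(x)<1$. Hence $x<x^\circ$, i.e., $n/(2\mu)<q^\circ$.

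{\it Part (c).} Consider any $t\geq n$ with $d(t)>0$. Then $t<\rho_0-\mu$. By Lemma~\ref{thm_tangent}, we may also apply Lemma~\ref{thm_gauss} with $\sigma=\sqrt{t\mu}$ and $x=0$, which gives $t<2\mu/\pi$. Hence
\begin{align*}
t<\tau\triangleq\min\left\{2\mu/\pi,\ [\rho_0-\mu]^+\right\}.
\end{align*}
Fix a code $c$. If $t<N_1$, then $\Prob(S\leq t)=0$. Otherwise, let $j$ be the last attempt with $N_j\leq t$, so that $\Prob(S\leq t)=F_j$. The $j$th truncation occupies the channel for at most $t$ time units, and so $B_j\leq tA_j/2$. Lemma~\ref{thm_tangent} for this truncation gives
\begin{align*}
d(t)+t\mu\,\frac{F_j}{A_j}\leq\frac t2.
\end{align*}
The product of the two positive terms on the left is then at most $t^2/16$. Since $A_j\leq A_c$, we get $d(t)\Prob(S\leq t)\leq A_ct/(16\mu)$. Substituting in (\ref{eq_loss}),
\begin{align*}
\rho_0-\rho^*\leq\frac{\tau^2}{32\mu}\leq\frac{\tau}{16\pi}.
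\end{align*}
If $\tau>0$, then $\rho_0\geq\tau+\mu\geq(1+\pi/2)\tau$. Thus $\tau\leq2\rho_0/(\pi+2)$ in all cases, and part (c) follows.

{\it Part (b).} We use the following sufficient condition for waiting to be necessary.

\begin{lemma}\label{thm_cert}
Let $\C$ be the family of truncations of a code $c$, and let $\beta=B_c/A_c$. Suppose that $\beta>n$ and
\begin{align}\label{eq_cert}
B_j-n\mu_cF_j\geq(\beta-n)A_j,\qquad 1\leq j<K.
\end{align}
Then $\mu=\mu_c$ and $\rho^*\leq\lambda_c<\lambda_c^0=\rho_0$.
\end{lemma}

\begin{Proof}
Note that (\ref{eq_cert}) holds with equality for $j=K$. Since $B_j\leq\beta A_j$, it implies $\mu_cF_j\leq A_j$ for all $j$, so $\mu=\mu_c$. Take $v(a)=\mu a$ and $\lambda=\mu+\beta=\lambda_c^0$. For the $j$th truncation and $w=0$, (\ref{eq_next}) gives
\begin{align*}
R=a(A_j-\mu F_j)+B_j-\beta A_j.
\end{align*}
This is nondecreasing in $a$, and is nonnegative at $a=n$ by (\ref{eq_cert}). Lemma~\ref{thm_verify} gives $\rho_0\geq\lambda_c^0$, and using $c$ throughout attains this value. Finally, $\lambda_c<\lambda_c^0$ by Lemma~\ref{thm_fixed}.
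\end{Proof}

Let $0<q<\eta<q^\circ$ and $x=\sqrt{2\eta}$, so that $x\psi(x)<1$. With $b_x$ as in (\ref{eq_b}), let $g(t)=1$ for $t<x$ and $g(t)=1-b_x(t)$ for $t\geq x$. Then $g$ is nonincreasing, $\int_0^tug(u)\,du=b_x(t)$, and $\int_0^\infty g=\psi(x)$.

For an integer $k\geq1$, consider the grid $t_j=x+(j-1)x/k$, $j\geq1$. Set $f_1=q$ and $f_j=b_x(t_j)$ for $j\geq2$. This sequence is strictly increasing because $q<\eta=b_x(t_1)$. Let $G=1$ on $[0,x)$ and $G=1-f_j$ on $[t_j,t_{j+1})$, and define $A(t)$ and $B(t)$ by (\ref{eq_AB}). We have $B(t_1)=\eta>q$. Also, $G\geq g$, strictly on $(t_1,t_2)$. Therefore
\begin{align}\label{eq_slack}
B(t_j)>f_j\quad\text{for all }j\geq1,\qquad\text{and}\qquad B(\infty)\geq1.
\end{align}
On the other hand, $G(t)\leq g(t-x/k)$ for $t\geq x/k$, so $A(\infty)\leq\psi(x)+x/k$. Fix $k$ so large that $xA(\infty)<1$.

The ratio $B(t)/A(t)$ is continuous and strictly increasing. It equals $x/2$ at $t=x$ and exceeds $x$ in the limit, so it equals $x$ at a unique $t^*>x$. Let $K\geq2$ satisfy $t_{K-1}\leq t^*<t_K$. Define a code $c$ by
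\begin{align*}
N_j=t_j,\quad F_j=f_j\quad(j<K),\qquad N_K\in(t^*,t_K),\quad F_K=xA(N_K).
\end{align*}
This is a valid code, since $1>F_K>xA(t_{K-1})\geq B(t_{K-1})>F_{K-1}$. It has $n=x$, $\mu_c=1/x$ and $\beta>n$.

As $n\mu_c=1$, the left side of (\ref{eq_cert}) is $B(t_j)-f_j$. This is positive by (\ref{eq_slack}) and does not depend on $N_K$. The right side tends to $0$ as $N_K\downarrow t^*$. Hence (\ref{eq_cert}) holds for some $N_K$ that is a rational multiple of $x$. By Lemma~\ref{thm_cert}, waiting is necessary and $n/(2\mu)=x^2/2=\eta$. Rescaling time makes all lengths integers and changes neither conclusion. This completes the proof.

\subsection{Proof of Corollary~\ref{thm_two}}\label{apndx_two}

Let $s=\sqrt{1-q_1}$, and suppose that waiting is necessary. By (\ref{eq_loss}), $d(z)>0$ for some $z\geq n$, so $\rho_0>n+\mu$. If $c$ attains $\mu$, then $\rho_0\leq\lambda_c^0=\mu+B_c/A_c$, and thus $B_c/A_c>n$. The one-attempt code has $B_c/A_c=n/2$, so $c$ is the two-attempt code and $n<ms$. It follows that $\mu\geq A_c=n+ms^2>n(1+s)$. Together with $2q_1\mu<n$ from Theorem~\ref{thm_main}, this gives (\ref{eq_two}).

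Conversely, assume (\ref{eq_two}), and take $q_2=1$, $n=1$ and a rational $m>1/s$. Then $\beta>1$. As $m\downarrow1/s$, we have $\beta\to1$ and $\mu_c\to1+s$. The right side of (\ref{eq_cert}) thus tends to $0$, while the left side tends to $\frac12-q_1(1+s)>0$. Lemma~\ref{thm_cert} applies for $m$ close to $1/s$, and rescaling gives integer lengths.

\subsection{Proof of Theorem~\ref{thm_static}}\label{apndx_static}

For a positive $Z$ with $\E[Z^2]<\infty$ and survival function $G$, we use (\ref{eq_AB}) and set $C(t)\triangleq\int_0^tA(u)\,du=tA(t)-B(t)$. Then $P(t)\triangleq\frac12\E[([t-Z]^+)^2]=t^2/2-C(t)$ is nondecreasing. By (\ref{eq_gain}),
\begin{align}\label{eq_gamma}
\gamma(Z)\triangleq\frac{B(\infty)}{A(\infty)}-\theta(Z)=\frac{P(\theta(Z))}{A(\infty)}.
\end{align}
For a code, $\lambda_c=\lambda_c^0-\gamma(Z)$. Since $\theta=\|[Z-\theta]^+\|_2$, the map $\theta(\cdot)$ is $1$-Lipschitz in $L^2$.

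{\it Step 1: The differential equation.} For $A>0$, let
\begin{align}\label{eq_Gamma}
\Gamma(A,B)\triangleq1-\frac{A}{\max\{1-B/A,\ A\}}\in[0,1).
\end{align}
This function is locally Lipschitz. Viewed as a function of $A$ and $B/A$, it is nonincreasing in both, and it vanishes exactly when $A+B/A\geq1$. For $F\in(0,1]$,
\begin{align}\label{eq_equiv}
\frac AF+\frac BA\geq1\ \Longrightarrow\ 1-F\geq\Gamma(A,B),\qquad\frac AF+\frac BA\leq1\ \Longrightarrow\ 1-F\leq\Gamma(A,B).
\end{align}
Consider the system
\begin{align}\label{eq_ode}
A'=\Gamma(A,B),\qquad B'=t\,\Gamma(A,B),
\end{align}
started at some $t_0>0$ with $A>0$ and $0\leq B\leq t_0A$. It has a unique global solution. Along it, $A$ and $B/A$ are nondecreasing, so $\Gamma$ is nonincreasing.

Suppose that $A+B/A<1$ initially. The zeros of $\Gamma$ are equilibria, so by uniqueness $A+B/A<1$ at all finite times. Thus $A$ and $B$ are bounded, $\Gamma\to0$, and
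\begin{align}\label{eq_limit}
A(\infty)+B(\infty)/A(\infty)=1.
\end{align}
Starting at $t_0=\nu$ from $(\nu,\nu^2/2)$ and setting $G=\Gamma(A,B)$ gives the unique solution of (\ref{eq_equalizer}). Hence $Z_\nu$ is well defined and has a finite second moment, and $\delta_\nu=\gamma(Z_\nu)$. We mark its functions with the subscript $\nu$.

{\it Step 2: Comparison.} Let $G_{\rm u}$ and $G_{\rm l}$ be survival functions of positive random variables such that $G_{\rm u}=1$ on $[0,\nu)$, and
\begin{align*}
G_{\rm u}\geq\Gamma(A_{\rm u},B_{\rm u}),\qquad G_{\rm l}\leq\Gamma(A_{\rm l},B_{\rm l})\qquad\text{on }[\nu,\infty).
\end{align*}
We claim that $A_{\rm u}\geq A_{\rm l}$ and $P_{\rm u}\leq P_{\rm l}$ everywhere. Let $\xi=[A_{\rm l}-A_{\rm u}]^++[C_{\rm l}-C_{\rm u}]^+$, which vanishes on $[0,\nu]$. We have $C'=A$, and $\Gamma(A,tA-C)$ is locally Lipschitz and nondecreasing in $C$. So on each compact subinterval of $[\nu,\infty)$, $\xi'$ is at most a constant times $\xi$ almost everywhere. Gr\"onwall's inequality gives $\xi=0$, which proves the claim.

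{\it Step 3: Extending a code.} Rescale time so that $\min_c\lambda_c^0=1$, and fix $c\in\C$. Define $\hat G$ to equal $G$ on $[0,N_K)$, and to equal $\Gamma(A,B)$ afterwards, along the solution of (\ref{eq_ode}) started at $N_K$ from $(A_c,B_c)$. Every truncation of $c$ has zero-wait AoI at least $1$, so (\ref{eq_equiv}) gives $1-F_j\geq\Gamma(A_j,B_j)$ for all $j$. The case $j=K$ shows that $\hat G$ is the survival function of some $\hat Z$, and $\min\{\hat Z,N_K\}$ is distributed as $Z$. The cases $j<K$ and the monotonicity of $\Gamma$ give $\hat G\geq\Gamma(\hat A,\hat B)$ for all $t>0$. We claim that
\begin{align}\label{eq_ext}
\lambda_c\geq\E[\hat Z]+\theta(\hat Z)\geq1-\gamma(\hat Z).
\end{align}

If $A_c+B_c/A_c\geq1$, then $\hat Z$ is distributed as $Z$, and (\ref{eq_ext}) follows from $\mu_c\geq A_c$. Otherwise (\ref{eq_limit}) holds for $\hat Z$, so the second inequality in (\ref{eq_ext}) is an equality. Since $\lambda_c\geq1-\gamma(Z)$, it then suffices to show that $\gamma(U_t)$ is nondecreasing in $t\geq N_K$, where $U_t=\min\{\hat Z,t\}$.

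Write $\theta=\theta(U_t)$, $\gamma=\gamma(U_t)$, $A=\hat A(t)$, $e_+=\E[[U_t-\theta]^+]$ and $e_-=\E[[\theta-U_t]^+]$. Then $\theta+e_+=A+e_-$, and (\ref{eq_gamma}) gives $\gamma\leq\theta e_-/(2A)$. Differentiating $\theta^2=2\int_\theta^t(u-\theta)\hat G(u)\,du$ gives $\theta'=(t-\theta)\hat G(t)/(\theta+e_+)$. Therefore
\begin{align*}
\frac{\gamma'}{\hat G(t)}=\frac{t-\theta-\gamma}{A}-\frac{t-\theta}{A+e_-}\geq\frac{e_-}{A}\left(\frac{t-\theta}{\theta+e_+}-\frac{\theta}{2A}\right).
\end{align*}
By (\ref{eq_theta}), $\theta\leq t-\theta$ and $\theta^2\leq(t-\theta)e_+$. As $e_+\leq A$, these give $\theta(\theta+e_+)\leq2A(t-\theta)$. Hence $\gamma'\geq0$, and letting $t\to\infty$ proves (\ref{eq_ext}).

{\it Step 4: The bound.} Let $\nu=\min\{N_1,\frac12\}$. Step 2, applied to $\hat G$ and $G_\nu$, gives $\E[\hat Z]\geq\E[Z_\nu]$ and $\hat P\leq P_\nu$. If $\theta(\hat Z)\geq\theta(Z_\nu)$, the first inequality in (\ref{eq_ext}) gives $\lambda_c\geq1-\delta_\nu$. Otherwise, (\ref{eq_gamma}) gives $\gamma(\hat Z)\leq\gamma(Z_\nu)=\delta_\nu$, and (\ref{eq_ext}) again gives $\lambda_c\geq1-\delta_\nu$. Thus $\lambda_c\geq1-\delta^*$ for all $c\in\C$.

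{\it Step 5: Sharpness.} Fix $\nu$. Let $c$ have attempts at the multiples of $\nu/k$ in $[\nu,k\nu]$, with $F_j=1-G_\nu(N_j)$, and let $\C$ be its truncations. The channel time of $c$ is $Z_\nu$, rounded up to the grid and capped at $k\nu$. As $k\to\infty$, this converges to $Z_\nu$ in $L^2$, and $p_c\to1$. Hence $\lambda_c\to1-\delta_\nu$. Also, $A_j-A_\nu(N_j)$ and $B_j-B_\nu(N_j)$ tend to $0$ uniformly in $j$, while $A_j\geq\nu$ and $F_j\geq1-G_\nu(\nu)>0$. By (\ref{eq_equalizer}), the zero-wait AoI of the truncations tends to $1$ uniformly. So every valid constant is at least $\delta_\nu$, and hence at least $\delta^*$.

{\it Step 6: Numerical bounds.} We apply Step 2 with $G_{\rm u}=G_\nu$ and two choices of $G_{\rm l}$. By (\ref{eq_equiv}), it is enough to check $A/(1-G)+B/A\leq1$ wherever $G_{\rm l}>0$.

For $G_{\rm l}(t)=[1-t]^+$, the condition is $A^2\leq t(A-B)$. This reads $1-t+t^2/4\leq1-t+t^2/3$, which holds. Therefore $P_\nu(t)\leq t^3/6$ for $t\leq1$.

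For $G_{\rm l}(t)=u^2$ with $u=[1-3t/5]^+$, direct integration gives
\begin{align*}
\frac{A}{1-G}+\frac BA=\frac53\left(\frac7{12}+\frac{u^2}{3(1+u)}-\frac{3u^3}{4(1+u+u^2)}\right)\leq\frac53\left(\frac7{12}+\frac{20u^2-30u^3}{60(1+u)}\right),
\end{align*}
where we used $1+u+u^2\leq\frac32(1+u)$. Since $20u^2-30u^3\leq\min\{10u/3,\,4/3\}\leq1+u$, the right side is at most $1$. Therefore $\E[Z_\nu]\geq5/9$.

It follows that $\theta(Z_\nu)\leq\frac49-\delta_\nu$, and (\ref{eq_gamma}) gives $\delta_\nu\leq\frac3{10}\left(\frac49-\delta_\nu\right)^3$. This fails for $\delta_\nu\geq0.0226$, so $\delta^*<0.023$.

For the lower bound, take equally spaced attempts $N_j=0.93j/K$, with $F_j=1-e^{-N_j}$ for $j<K$ and $F_K=1$. Each proper truncation has $A_j\geq F_j$, so its zero-wait AoI exceeds $1$. As $K\to\infty$, we have $A_c\to1-e^{-0.93}\approx0.60545$ and $B_c\to1-1.93e^{-0.93}\approx0.23851$. Thus $\lambda_c^0$ has a limit above $0.999$. In the limit, (\ref{eq_theta}) becomes
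\begin{align*}
\theta^2=2\left(e^{-\theta}-(1.93-\theta)e^{-0.93}\right).
\end{align*}
At $\theta=0.381$ the left side exceeds $0.145$ and the right side is below $0.1441$, so the root is below $0.381$. Hence $\lambda_c$ has a limit below $0.9865$, and Step 4 gives $\delta^*>1-0.9865/0.999>0.012$. This completes the proof.

\end{document}
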